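# Worst-case condition numbers for algebraic multigrid preconditioning of the reduced Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algebraic multigrid preconditioner of Barker and Drăgănescu for the reduced Hessian of a distributed elliptic control problem. We assume only the weak approximation property, and that the regularization parameter satisfies $\beta\ge h^4$. The worst-case condition number then has order $1/\beta$, as it has without preconditioning. This order is attained on arbitrarily fine meshes for the Poisson equation on a square, using smoothed aggregation with suitably arranged $3\times3$ and $5\times3$ aggregates. A different preconditioner, made of two shifted coarse solves, achieves order $\beta^{-1/2}$. This is optimal among preconditioners that use the given coarse levels freely and are polynomials of bounded degree in the fine stiffness matrix and its inverse diagonal. In this class, a degree of order $\log(1/\beta)$ is necessary and sufficient for a bounded worst-case condition number. If the state is unobserved on a small square, the worst case for the original preconditioner becomes $\beta^{-2}$, and no preconditioner of bounded degree improves on the order $1/\beta$.

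**Keywords:** algebraic multigrid, PDE-constrained optimization, smoothed aggregation, weak approximation property, lower bounds

## 1 Introduction

Our aim is to find out how well the reduced Hessian of an elliptic control problem can be preconditioned with the coarse spaces of algebraic multigrid (AMG). For distributed control this Hessian is $K^2+\beta I$, where $K$ is the discrete solution operator. Its condition number has order $1/\beta$, and every product with it costs two PDE solves.

Drăgănescu and Dupont [2], following work on Tikhonov regularization [3, 4], precondition by replacing $K$ with a coarse solution operator $K_H$. With geometric coarse spaces, the resulting condition number tends to one under mesh refinement. Barker and Drăgănescu [1] carried the method over to AMG. Their estimates apply when $a_0=\|K-K_H\|$ is at most a small multiple of $\beta$. As they point out, AMG usually offers only a weak approximation property [5], which does not force $a_0$ to be small. Their experiments are nevertheless encouraging. A stronger property can be obtained by widening the supports of the coarse basis functions [6], but here we take the hierarchy as given.

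It has been known since Braess and Peisker [7] that spectral equivalence need not survive squaring; see also [8]. Ye [9] recently proved an order-one lower bound on the approximation error of locally constructed multiscale spaces. We are not aware of earlier sharp bounds in $\beta$ for the method of [1] under the weak approximation property, or of lower bounds covering its possible modifications.

The table gives the worst-case orders of the condition number as $\beta\to0$. The worst case is taken over problems with bounded $\|K\|$ that satisfy Assumption 1 below with fixed, sufficiently large constants. "Bounded fine degree" is defined in Section 3.3. It allows unlimited coarse work and a bounded number of fine-level Jacobi or polynomial smoothing steps.

| State observed on | No preconditioner | Two-level method of [1] | Best method of bounded fine degree |
|---|---|---|---|
| the whole domain | $\beta^{-1}$ | $\beta^{-1}$ | $\beta^{-1/2}$ |
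| a square minus a central square | $\beta^{-1}$ | $\beta^{-2}$ | $\beta^{-1}$ |

The upper bounds hold in every dimension, and the examples are two-dimensional. We borrow several tools:

- the comparison of a sum of squares with the square of a sum, as in Pearson and Wathen [10];
- harmonic coordinates for layered media [11];
- symmetrization of polynomials [12];
- moment matching, which also underlies matrix-vector lower bounds such as [13].

Section 2 fixes notation and Section 3 describes the preconditioners. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 discusses the scope of the results.

## 2 The optimization problem

Let $Y\subset H^1_0(\Omega)$ be a finite element space and let $a(y,z)=\int_\Omega\kappa\nabla y\cdot\nabla z$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Adjoints and operator inequalities refer to this inner product, and matrices are set in bold. The problem is
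$$
\min_{y,u\in Y}\ \tfrac12\|y-y_d\|^2+\tfrac\beta2\|u\|^2\quad\text{subject to}\quad a(y,z)=(u,z)\quad\forall z\in Y .
$$
Define $A:Y\to Y$ by $(Ay,z)=a(y,z)$, and put $K=A^{-1}$. The reduced Hessian is
$$
G=K^2+\beta I .
$$
If the misfit is measured only in the norm $\|\cdot\|_\omega$ of $L^2(\omega)$, where $\omega\subset\Omega$, the Hessian is the self-adjoint operator $G_\omega$ with
$$
(G_\omega u,u)=\|Ku\|_\omega^2+\beta\|u\|^2 .
$$

## 3 Preconditioning the Hessian

### 3.1 Two- and three-level preconditioners

Let $Y_H\subset Y$ be the range of a prolongator, used for both states and controls. Let $\Pi$ be the $L^2$-projection onto $Y_H$, let $A_H$ be the Galerkin operator, and put $K_H=A_H^{-1}\Pi$. Since $(K_Hu,u)=\max_{v\in Y_H}\{2(u,v)-a(v,v)\}$, the operator $E=K-K_H$ satisfies $0\le E\le K$. As in [1], we set $a_0=\|E\|$.

The two-level preconditioner of [1] is
$$
V=K_H^2+\beta I .
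$$
Likewise, $V_\omega$ is obtained from $G_\omega$ by replacing $K$ with $K_H$. Larger control spaces $U\supset Y$ and $U_H\supset Y_H$, with $U_H\subset U$, would only add the eigenvalue $1$ to $V^{-1}G$.

If $Y$ is the middle space of a three-level hierarchy, the approximate inverse Hessian of [1] equals
$$
2V^{-1}-V^{-1}GV^{-1}\tag{1}
$$
on $Y$, and equals $\beta^{-1}I$ on the orthogonal complement of $Y$.

### 3.2 A shifted preconditioner

Put $\mu=\sqrt\beta$, $L=K+\mu I$ and $L_H=K_H+\mu I$. Given any bound $\bar a\ge a_0$, we approximate $G^{-1}$ by
$$
W_0=(K_H+\mu I)^{-1}\big(K_H+(\mu+\bar a)I\big)^{-1}.
$$
Since $(K_H+tI)^{-1}=t^{-1}\big(I-(I+tA_H)^{-1}\Pi\big)$, applying $W_0$ takes two sparse coarse solves.

We also need a version that does some work on the fine level. For $g\in Y$ let $J_g(y)=a(y,y)+\mu^{-1}\|g-y\|^2$. Diagonalizing $A$ and $A_H$ gives
$$
\min_{Y}J_g=(L^{-1}g,g),\qquad \min_{Y_H}J_g=(L_H^{-1}g,g).\tag{2}
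$$
The minimizer over $Y$ solves $By=g/\mu$, where $B=A+\mu^{-1}I$.

Start from the minimizer over $Y_H$ and perform $m$ two-grid cycles for this equation. Each cycle is a Richardson step of length $\tau$ followed by an exact coarse correction. Call the result $S_mg$, and define
$$
N_m=S_m^*AS_m+\mu^{-1}(I-S_m)^*(I-S_m),\qquad
W_m=N_m\big(I+\rho^m\bar a\,L_H^{-1}\big)^{-1}N_m .
$$
The parameters $\tau$ and $\rho$ are fixed in Section 4. We have $(N_mg,g)=J_g(S_mg)$. In particular $N_0=L_H^{-1}$, so the two definitions of $W_0$ agree.

### 3.3 Fine degree

Fix $\beta$, the mesh, the mass matrices, the prolongator, the coarse stiffness matrix, and any parameters such as $\bar a,\tau,\rho$. A *rule* assigns a self-adjoint positive definite approximate inverse $W$ to each fine stiffness matrix $\mathbf A$ consistent with these data. Let $\mathbf D$ be the diagonal of $\mathbf A$.

A rule has *fine degree at most $k$* if the matrix entries of $W$ are polynomials of total degree at most $k$ in the entries of $\mathbf A$ and $\mathbf D^{-1}$. The coefficients of these polynomials may depend on the fixed data in any way.

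Thus $V^{-1}$ and $W_0$ have fine degree zero. So does the multilevel method of [1] whenever it is positive definite. A Richardson, Jacobi or four-color Gauss–Seidel sweep raises the degree by a bounded amount. For $m\ge1$, the degree of $W_m$ is at most $8m+2\le10m$.

## 4 Analysis

**Assumption 1.** We have $h^4\le\beta$, and there are constants $C_I,C_W\ge1$ such that
$$
\|A\|\le C_Ih^{-2},\qquad \|y-\Pi y\|^2\le C_Wh^2a(y,y)\quad\forall y\in Y.\tag{3}
$$

These are the inverse inequality and the weak approximation property. We set
$$
\nu=C_W(C_I+1),\qquad\gamma=2+2\nu,\qquad\tau=\frac{h^2}{C_I+1},\qquad\rho=1-\frac1\nu .
$$

**Lemma 1.** *Under Assumption 1,*
$$
L_H\le L\le\gamma L_H,\qquad 0\le N_m-L^{-1}\le\rho^m(L_H^{-1}-L^{-1}).
$$

*Proof.* Let $y\in Y$ and $v=\Pi y$. Since $\mu\ge h^2$,
$$
a(v,v)\le2a(y,y)+2C_Ih^{-2}\|y-v\|^2,\qquad
\mu^{-1}\|g-v\|^2\le2\mu^{-1}\|g-y\|^2+2h^{-2}\|y-v\|^2 .
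$$
Hence $J_g(v)\le\gamma J_g(y)$, and (2) gives the first claim.

For any iterate, $J_g$ exceeds its minimum over $Y$ by $\|e\|_B^2$, where $e$ is the error. At the start of a cycle, $e$ is $B$-orthogonal to $Y_H$, so
$$
\|e\|_B^2=(Be,e-\Pi e)\le C_W^{1/2}h\,\|Be\|\,\|e\|_B .
$$
Since $\tau\|B\|\le1$, it follows that
$$
\|e-\tau Be\|_B^2\le\|e\|_B^2-\tau\|Be\|^2\le\rho\|e\|_B^2 .
$$
The coarse correction restores orthogonality without increasing the error. This proves the second claim. ∎

Let $\lambda_j$ and $\lambda_{-j}$ be the $j$-th largest and $j$-th smallest eigenvalues of $V^{-1}G$. Let $e_j$ be the $j$-th largest eigenvalue of $E$, so that $e_1=a_0$.

**Theorem 1.** *Under Assumption 1, there is a constant $C$ depending only on $C_I$ and $C_W$ such that the following hold.*

*(a) $\max(\lambda_j,1/\lambda_{-j})\le C(1+e_j/\sqrt\beta)$ for all $j$, and $\operatorname{cond}(V^{-1}G)\le C(1+a_0/\sqrt\beta)^2$.*

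*(b) $\operatorname{cond}(W_mG)\le C(1+\rho^m\bar a/\sqrt\beta)$ for all $m\ge0$.*

*Proof.* We use $G\le L^2\le2G$ and $V\le L_H^2\le2V$.

(a) Since $L\ge L_H\ge\mu I$, Lemma 1 gives $L\le2\mu^{-1}G$ and $L\le2\gamma\mu^{-1}V$. If $u$ is orthogonal to the first $j-1$ eigenvectors of $E$, then
$$
\|Eu\|^2\le e_j(Eu,u)\le e_j(Lu,u)\le2\gamma e_j\mu^{-1}\min\{(Gu,u),(Vu,u)\}.
$$
Moreover, $(Gu,u)\le2(Vu,u)+2\|Eu\|^2$, and the same holds with $G$ and $V$ exchanged. The min-max principle gives (a).

(b) Put $\delta=\rho^m\bar a$, $L_m=N_m^{-1}$ and $E_m=L-L_m$. By Lemma 1, $L_H\le L_m\le L\le\gamma L_H$. For $1\le t\le\gamma$ we have
$$
1-t^{-1}\le t-1\le\gamma(1-t^{-1}).
$$
Apply the first inequality to $L^{1/2}N_mL^{1/2}$ and the second to $L^{1/2}L_H^{-1}L^{1/2}$. This gives
$$
0\le E_m\le L(N_m-L^{-1})L\le\rho^mL(L_H^{-1}-L^{-1})L\le\gamma\rho^mE\le\gamma\delta I .
$$
Consequently $E_m^2\le\gamma\delta E_m\le\gamma\delta L$.

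Now $W_m^{-1}=L_m^2+\delta L_mL_H^{-1}L_m$, and $L_m\le L_mL_H^{-1}L_m\le\gamma L_m$. Therefore
$$
L^2\le2L_m^2+2E_m^2\le2L_m^2+2\gamma^2\delta L_m\le2\gamma^2W_m^{-1}
$$
and
$$
W_m^{-1}\le2L^2+2E_m^2+\gamma\delta L\le(2+3\gamma\delta/\mu)L^2 .
$$
These two inequalities prove (b). ∎

The bound for $W_0$ is the square root of the bound for $V$. The next section shows that neither can be improved in general.

## 5 Examples and lower bounds

In this section $c$ and $C$ are positive absolute constants. When $c$ appears in a hypothesis, it is understood to be sufficiently small.

### 5.1 The aggregates

Let $\Omega=(0,1)^2$, and let $Y$ be the bilinear finite element space on the uniform mesh of size $h$, where $1/h$ is a multiple of $3$. Let $\omega$ be $\Omega$ with the central open square of side $1/6$ removed.

Choose a positive multiple $n$ of $3$, a multiple $w$ of $5nh$, and a multiple $p$ of $w$ with
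$$
0<2w\le p\le1/40,\qquad\text{and put}\qquad\theta=w/p .
$$
The *stripes* are the intervals $[ip-w,ip]$ of the $x_1$-axis with $i\ge1$ and $ip+w\le1$. Tile each stripe by pairs consisting of a *flat* of length $2h$ followed by a *ramp* of length $3h$. Tile the rest of $[0,1]$ by ramps. On the $x_2$-axis use ramps only.

A *top* is either a flat or a common endpoint of two ramps. The mesh points within distance $h$ of a top form a group of five or three points. The aggregates are the products of an $x_1$-group and an $x_2$-group, so they have $5\times3$ or $3\times3$ nodes. They cover all interior nodes except those adjacent to the Dirichlet boundary, which receive their values through smoothing.

Let the columns of $\mathbf P_0$ be the indicator vectors of the aggregates. We use the smoothed aggregation prolongator [14]
$$
\mathbf P=\big(\mathbf I-\tfrac89\mathbf D^{-1}\mathbf A\big)\mathbf P_0 .
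$$
The damping factor is the customary $4/(3\bar\lambda)$, where $\bar\lambda=3/2$ is the elementwise bound on the spectral radius of $\mathbf D^{-1}\mathbf A$.

For $s\in(-\frac12,\frac12)^n$ we define a coefficient $\kappa_s(x_1)$. Number the flats in each stripe cyclically by $1,\dots,n$. On a flat with number $i$, let $\kappa_s=1+s_i$ on the left half and $\kappa_s=1-s_i$ on the right half. On the ramps let $\kappa_s=1$. The choice $s=0$ gives the Poisson equation.

**Lemma 2.** *The following hold for every coefficient $\kappa_s$.*

*(a) The prolongator and the coarse stiffness matrix do not depend on $s$. The space $Y_H$ is the tensor product of the one-dimensional spaces of continuous functions that are affine on ramps, constant on flats, and zero at $0$ and $1$.*

*(b) The inequalities (3) hold with absolute constants.*

*(c) $a_0\le C\theta$.*

*Proof.* (a) For $s=0$, the stencil of $\mathbf A$ has $8/3$ at the center and $-1/3$ at all eight neighbors. The smoother is therefore the $3\times3$ average, which is the tensor product of two three-point averages. A three-point average turns the indicator of a group into a function that equals $1$ on its top and falls linearly to $0$ across the two adjacent ramps. This identifies $Y_H$.

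A row of $\mathbf A$ depends on $s$ only if its node lies over a closed flat. On the stencil of such a node, every column $v$ of $\mathbf P_0$ is independent of $x_1$. Let $\kappa_\pm$ be the coefficient values on the two sides of the node, and let $j$ be its $x_2$-index. The corresponding entries of $\mathbf Av$ and $\mathbf D$ are
$$
\tfrac12(\kappa_-+\kappa_+)(2v_j-v_{j-1}-v_{j+1})\qquad\text{and}\qquad\tfrac43(\kappa_-+\kappa_+).
$$
Their quotient is independent of $s$, and hence so is $\mathbf P$. Over a flat, coarse functions are independent of $x_1$ and $\kappa_s$ has mean $1$. Thus the coarse stiffness matrix is also independent of $s$.

(b) The inverse inequality is standard. Write $\Pi=\Pi_1\Pi_2$, where $\Pi_i$ is the one-dimensional projection in $x_i$. If $z\in H^1_0(0,1)$ is interpolated at the midpoints of the tops, the error at any point is at most the integral of $|z'|$ over a neighborhood of length $Ch$. Hence $\|z-\Pi_iz\|\le Ch\|z'\|$, and
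$$
\|y-\Pi y\|\le\|y-\Pi_1y\|+\|y-\Pi_2y\|\le Ch\|\nabla y\| .
$$

(c) Let $F$ be the union of the flats, so that $|F|\le\theta\le\frac12$. Given $u\in Y$, let $y\in H^2\cap H_0^1$ solve $-\Delta y=u$. Then $\|y\|_{H^2}\le C\|u\|$, and
$$
(Ku,u)=\max_{z\in Y}\int_\Omega\big(2\nabla y\cdot\nabla z-\kappa_s|\nabla z|^2\big)
\le\int_\Omega\kappa_s^{-1}|\nabla y|^2\le\|\nabla y\|^2+C\theta\|u\|^2 .
$$
The last step uses the trace bound $\sup_{x_1}\int_0^1|\nabla y|^2dx_2\le C\|y\|_{H^2}^2$. By (a),
$$
(K_Hu,u)=\|\nabla y\|^2-\min_{v\in Y_H}\|\nabla(y-v)\|^2 .
$$
It remains to bound this minimum by $C\theta\|u\|^2$.

Let $R_1,R_2$ be the one-dimensional Ritz projections onto the factors of $Y_H$. For $z\in H^2\cap H^1_0(0,1)$, define an approximation whose derivative vanishes on $F$. On each ramp, let its derivative be the mean of $z'$ there plus $(1-|F|)^{-1}\int_Fz'$. This derivative has integral zero, so the approximation lies in the coarse space. The same construction works in $x_2$ with $F$ empty. Since $\max|z'|\le\|z''\|$ and $h^2\le\theta$, we obtain
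$$
\|(z-R_iz)'\|\le C\theta^{1/2}\|z''\| .
$$
By duality, $\|z-R_iz\|\le C\theta^{1/2}\|z'\|$ for $z\in H^1_0(0,1)$. Therefore
$$
\|\partial_1(y-R_1R_2y)\|\le\|\partial_1(y-R_1y)\|+\|(I-R_2)\partial_1y\|\le C\theta^{1/2}\|y\|_{H^2}.
$$
The derivative $\partial_2$ is treated in the same way. ∎

If all aggregates are $3\times3$, then $Y_H$ is the bilinear space of mesh size $3h$. In that case $a_0\le Ch^2$, and $\operatorname{cond}(V^{-1}G)\to1$ as $h\to0$ by [1]. The deterioration proved below is thus caused entirely by the wider aggregates.

### 5.2 Test functions

By a *model* we mean either a fine problem $(Y,\kappa_s)$ or the coarse problem $(Y_H,1)$. In this subsection only, $Z$ denotes the space of a model, and $\kappa,a,A,K,G,G_\omega$ denote its coefficient, form and operators. For the coarse model, the last three are $K_H,V,V_\omega$.

The *harmonic coordinate* of a model is $X(t)=\int_0^t\xi$. Here $\xi=1/\kappa_s$ for a fine model, and $\xi$ is the indicator of the ramps for the coarse model. The mean of $\xi$ over a stripe is
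$$
\sigma=\frac35\quad\text{(coarse)},\qquad
\sigma=\frac35+\frac2{5n}\sum_{i=1}^n\frac1{1-s_i^2}\in\Big[1,\frac{17}{15}\Big]\quad\text{(fine)}.\tag{4}
$$
Let $X_\sigma$ vanish at $0$, with slope $\sigma$ on the stripes and slope $1$ elsewhere. Then $X=X_\sigma$ outside the stripes, and $|X-X_\sigma|\le Cnh$ everywhere.

The idea is that a function which is smooth in the harmonic coordinate of one model has kinks at the stripe ends in that of another. The next lemma measures these kinks.

**Lemma 3.** *Take two models, mark the second with a tilde, and let $\eta=|\sigma-\tilde\sigma|>0$. Suppose that $1/r$ is an integer and that*
$$
r\ge20p,\qquad0<\varepsilon\le w,\qquad nh\le c\,\eta\,\varepsilon^{3/2}w^{-1/2}.\tag{5}
$$
*Then there are linear maps $\alpha\mapsto g\in\tilde Z$ and $\alpha\mapsto y\in Z$, defined for $\alpha\in\mathbb R^{1/r^2}$, such that*
$$
\|\tilde Ag\|\le C|\alpha|,\qquad
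\|y\|+\varepsilon^2\|Ay\|\le C\frac{\varepsilon^{3/2}r}{p^{1/2}}|\alpha|,\qquad
|(g,Ay)|\ge c\,\frac{\eta\varepsilon r^2}{p}|\alpha|^2.\tag{6}
$$
*The function $g$ does not depend on the first model. It satisfies $\|g-g^0\|\le Cnh|\alpha|$ for a function $g^0$ that depends on the models only through $\tilde\sigma$. If $r=1$, then also*
$$
y=0\ \text{ on }\omega,\qquad|\tilde a(g,z)|\le C|\alpha|\,\|z\|_\omega\quad\forall z\in\tilde Z.\tag{7}
$$

*Proof.* By (5), $nh\le c\varepsilon$ and $\varepsilon\le r/40$. We use these bounds when locating supports.

*Step 1: interpolation.* Let $I_Z$ be nodal interpolation onto $Z$. For the coarse model, the nodes in each direction are the midpoints of the tops. Between consecutive nodes, a function in $Z$ is affine in $X$.

Let $z=I_Z[\Phi(X(x_1),x_2)]$, where $\Phi$ is smooth and compactly supported in $(0,X(1))\times(0,1)$. Let $\varphi=\varphi_1(x_1)\varphi_2(x_2)$ be a nodal basis function. For fixed $x_2$, the integral $\int\kappa\,\partial_1z\,\partial_1\varphi\,dx_1$ equals $\varphi_2(x_2)$ times the difference of two consecutive slopes of $z$ with respect to $X$. This difference is $O(h\max|D^2\Phi|)$. The same reasoning applies in $x_2$. Hence
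$$
|a(z,\varphi)|\le Ch^2\max|D^2\Phi|,\qquad \|Az\|^2\le Ch^{-2}\sum_\varphi a(z,\varphi)^2.\tag{8}
$$
The second inequality holds for all $z\in Z$, because the mass matrix is at least $ch^2\mathbf I$.

*Step 2: the smooth function.* Divide $\Omega$ into squares $Q$ of side $r$, with centers $x^Q$. Fix a smooth function $\Psi(t_1,t_2)$ that is supported in $[-\frac14,\frac14]^2$ and equals $t_1$ on $[-\frac18,\frac18]^2$. Put
$$
\Phi_Q(t,x_2)=r\,\Psi\Big(\frac{t-X_{\tilde\sigma}(x_1^Q)}r,\frac{x_2-x_2^Q}r\Big),
$$
and define
$$
g=\sum_Q\alpha_QI_{\tilde Z}[\Phi_Q(\tilde X,x_2)],\qquad
g^0=\sum_Q\alpha_Q\Phi_Q(X_{\tilde\sigma},x_2),\qquad\hat g=I_Zg^0 .
$$
Since $X_{\tilde\sigma}'\ge3/5$, each summand is supported within max-norm distance $5r/12+Cnh$ of $x^Q$, and thus well inside $Q$. As $|D^2\Phi_Q|\le C/r$, (8) gives the first bound in (6).

Within $Q$, both $g$ and $\hat g$ differ from $g^0$ by at most $Cnh|\alpha_Q|$. At distance more than $3h$ from the stripes, the differences are ordinary bilinear interpolation errors and are at most $Ch^2|\alpha_Q|/r$. The remaining part of $Q$ has area at most $C\theta r^2$. Since $h\le\theta^{1/2}r$,
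$$
\|g-g^0\|+\|\hat g-g^0\|\le Cnh\,\theta^{1/2}r\,|\alpha|.\tag{9}
$$

By (4), the arguments of $\Psi$ lie in $[-\frac18,\frac18]^2$ whenever $|x-x^Q|_\infty\le r/10$. On the square $Q^*=\{|x-x^Q|_\infty\le r/11\}$, we therefore have $g=\alpha_Q\tilde X+\text{const}$. On the same square, $\hat g$ interpolates $\alpha_QX_{\tilde\sigma}+\text{const}$.

*Step 3: the oscillating function.* Fix a smooth $\zeta\ge0$ supported in $[-\frac14,\frac14]$, with $\zeta(0)=1$. For each $Q$, let $b$ run through the multiples of $p$ with $|b-x_1^Q|\le r/20$. These points are right ends of stripes and are nodes of both models. Their number lies between $r/(20p)$ and $r/(5p)$. Put
$$
y=\sum_Q\alpha_Q\sum_bI_Z\Big[\varepsilon\,\zeta\Big(\frac{X-X(b)}\varepsilon\Big)\zeta\Big(\frac{4(x_2-x_2^Q)}r\Big)\Big].
$$
The term belonging to $b$ is supported where $|x_1-b|<\varepsilon$ and $|x-x^Q|_\infty<r/12$. The supports within $Q$ are disjoint and have total area at most $C\varepsilon r^2/p$.

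Each function being interpolated has size at most $C\varepsilon$, and its second derivatives in $(X,x_2)$ are at most $C/\varepsilon$. So (8) gives the second bound in (6).

*Step 4: the pairing.* Fix $Q$ and $b$. Let $t_i$ be the $x_1$-nodes of $Z$. Let $d_i$ be the slope with respect to $X$, between $t_i$ and $t_{i+1}$, of the interpolant of $\varepsilon\zeta((X-X(b))/\varepsilon)$. The sequence $(d_i)$ has total variation at most $\int|\zeta''|$.

Since $\hat g$ is independent of $x_2$ on $Q^*$, the contribution of $b$ to $a(\hat g,y)$ is
$$
\alpha_Q^2\,r_Q\sum_id_i\big(X_{\tilde\sigma}(t_{i+1})-X_{\tilde\sigma}(t_i)\big),\tag{10}
$$
where $r_Q\ge cr$ is the integral of the interpolated $x_2$-factor.

On $(b-\varepsilon,b+\varepsilon)$ we have $X_{\tilde\sigma}=\Gamma(X_\sigma)=\Gamma(X)+O(nh)$. Here $\Gamma$ is continuous, with slope $\tilde\sigma/\sigma$ to the left of $X(b)$ and slope $1$ to the right. By summation by parts, replacing $X_{\tilde\sigma}$ with $\Gamma(X)$ changes the sum in (10) by $O(nh)$.

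The interpolant goes from $0$ to $\varepsilon$ on the left of $b$, and back to $0$ on the right. The sum in (10) therefore equals
$$
\varepsilon(\tilde\sigma/\sigma-1)+O(nh).
$$
By (5), all these sums have the same sign and have modulus at least $c\eta\varepsilon$. Thus
$$
|(\hat g,Ay)|=|a(\hat g,y)|\ge c\,\eta\varepsilon r^2p^{-1}|\alpha|^2 .
$$
On the other hand, (9) and Step 3 give
$$
|(g-\hat g,Ay)|\le Cnh\,(w/\varepsilon)^{1/2}r^2p^{-1}|\alpha|^2 .
$$
By (5), this is at most half of the preceding lower bound. This completes the proof of (6).

*Step 5: the case $r=1$.* Step 3 shows that $y=0$ on $\omega$. If the support of a basis function $\varphi$ of $\tilde Z$ meets $\Omega\setminus\omega$, then it lies in $Q^*$, and so
$$
\tilde a(g,\varphi)=\alpha\int_\Omega\partial_1\varphi=0 .
$$
For every other $\varphi$, the coefficient of $\varphi$ in $z$ is at most $Ch^{-1}\|z\|_{L^2(\omega\cap\operatorname{supp}\varphi)}$ in modulus. The first bound in (8) and the Cauchy–Schwarz inequality now give (7). ∎

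**Lemma 4.** *In the setting of Lemma 3, the following hold.*

*(a) If $\varepsilon=\beta^{1/4}$, then*
$$
(\tilde G^{-1}g,g)\le C|\alpha|^2,\qquad(G^{-1}g,g)\ge c\,\frac{\eta^2r^2}{p\beta^{1/4}}|\alpha|^2 .
$$

*(b) If $r=1$ and $\varepsilon=w\ge1/160$, then*
$$
(\tilde G_\omega^{-1}g,g)\le C|\alpha|^2,\qquad(G_\omega^{-1}g,g)\ge c\,\frac{\eta^2}\beta|\alpha|^2 .
$$

*Proof.* For a positive definite operator $M$ on $Y$, we have $(M^{-1}g,g)=\max_{u\ne0}(g,u)^2/(Mu,u)$.

The upper bounds follow from $(g,u)=\tilde a(g,\tilde Ku)=(\tilde Ag,\tilde Ku)$, together with (6) and (7).

For the lower bounds take $u=Ay$, so that $Ku=y$. Then $(Gu,u)=\|y\|^2+\beta\|Ay\|^2$. In case (b), (7) gives $(G_\omega u,u)=\beta\|Ay\|^2$. Now apply (6). ∎

### 5.3 The two-level preconditioner

We return to the notation of Section 3.

**Theorem 2.** *Let $\kappa=1$, and use the aggregates of Section 5.1 with $n=3$.*

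*(a) If $\beta^{1/4}\le w$ and $h\le c\beta^{3/8}w^{-1/2}$, then*
$$
\min(\lambda_j,1/\lambda_{-j})\ge\frac c{j\,p\,\beta^{1/4}}\qquad\text{for }1\le j\le(40p)^{-2}.
$$

*(b) If $w\ge1/160$ and $h\le c$, then $\operatorname{cond}(V_\omega^{-1}G_\omega)\ge c\beta^{-2}$ for every $\beta>0$.*

*Proof.* For the Poisson model and the coarse model, (4) gives $\eta=2/5$.

For (a), take $r=1/\lceil\sqrt j\,\rceil$, so that $r\ge1/(2\sqrt j)\ge20p$. The map $\alpha\mapsto g$ is injective by (6). Lemma 4(a), with the coarse model first, gives a space of dimension at least $j$ on which
$$
\frac{(V^{-1}g,g)}{(G^{-1}g,g)}\ge\frac c{j\,p\,\beta^{1/4}} .
$$
The min-max principle bounds $\lambda_j$ from below. Exchanging the two models bounds $1/\lambda_{-j}$.

For (b), the same argument with Lemma 4(b) shows that $V_\omega^{-1}G_\omega$ has an eigenvalue at least $c/\beta$ and an eigenvalue at most $C\beta$. ∎

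The theorem has several consequences.

**Theorem 1(a) is attained.** Let $1/\theta\ge2$ be an integer, let $\beta^{1/4}\le\theta/80$, and let $h\le c\beta^{1/4}$. Choose $w\in[\beta^{1/4},2\beta^{1/4}]$ and $p=w/\theta$. Then Assumption 1 holds with absolute constants, and
$$
a_0\le C\theta,\qquad\operatorname{cond}(V^{-1}G)\ge c\,\theta^2/\beta .
$$
This holds however small $h$ is.

**Removing outlying eigenvalues does not help.** For $\theta=1/2$, the same choice gives
$$
\lambda_j/\lambda_{-j}\ge\frac c{j^2\beta}\qquad\text{for }1\le j\le c/\sqrt\beta .
$$
For $G$ itself, the corresponding ratio is at most $1+C/(j^2\beta)$. Indeed, the $j$-th largest eigenvalue of $K$ is at most that of $(-\Delta)^{-1}$, which is at most $C/j$.

**The aggregates need not depend on $\beta$.** With any $w\ge1/160$, part (a) gives $\operatorname{cond}(V^{-1}G)\ge c\beta^{-1/2}$ whenever $\beta\le w^4$ and $h\le c\beta^{3/8}$. Part (b) uses the same aggregates. Its order $\beta^{-2}$ is the largest possible, because $G_\omega$ and $V_\omega$ lie between $\beta I$ and $(\|K\|^2+\beta)I$.

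**The three-level method can be indefinite on arbitrarily fine meshes.** Start from the mesh of size $h/3$ and coarsen once with $3\times3$ aggregates. This produces exactly $Y$, with its nodal basis. Coarsen again as in Theorem 2(a). If $Gu=\lambda Vu$, the quadratic form of (1) at $Vu$ equals $(2-\lambda)(Vu,u)$. It is negative for $\lambda=\lambda_1$ as soon as $p\beta^{1/4}\le c$.

### 5.4 All preconditioners of bounded fine degree

By Lemma 2(a), the coarse levels contain no information about $s$. We now choose two vectors $s$ that give different values of $\sigma$ but cannot be distinguished by symmetric expressions of low degree.

**Lemma 5.** *Let $k\ge0$, let $l\in\{k+1,k+2\}$ be even, and put $n=3l$. There are $s,\tilde s\in(-\frac12,\frac12)^n$ with $|\sigma-\tilde\sigma|\ge c\,2^{-7k}$ such that*
$$
\sum_\pi f(\pi s)=\sum_\pi f(\pi\tilde s)
$$
*for every polynomial $f$ of degree at most $k$ in the quantities $s_i$, $(2+s_i)^{-1}$ and $(2-s_i)^{-1}$. The sums run over all permutations of the $n$ coordinates.*

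*Proof.* Let $T_n$ be the Chebyshev polynomial, and put
$$
T(t)=T_n(2t),\qquad R(t)=\tfrac12(1-t^2/4)^l .
$$
On $[-\frac12,\frac12]$, the polynomial $T$ alternates between $1$ and $-1$ at $n+1$ points, while $0<R\le\frac12$. Hence $T$ and $T-R$ each have $n$ roots in $(-\frac12,\frac12)$. Let $s$ and $\tilde s$ list these roots.

The two polynomials have the same $l$ leading coefficients, and the same derivatives of orders $0,\dots,l-1$ at $\pm2$. Newton's identities and logarithmic differentiation therefore give
$$
\sum_i\phi(s_i)=\sum_i\phi(\tilde s_i)\tag{11}
$$
for $\phi(t)=t^j$ and $\phi(t)=(2\pm t)^{-j}$, where $0\le j\le k$. By partial fractions, (11) holds for every product $\phi$ of at most $k$ factors chosen from $t$ and $(2\pm t)^{-1}$.

A monomial of $f$ has the form $\phi_1(s_{i_1})\cdots\phi_q(s_{i_q})$, with distinct indices and at most $k$ such factors in total. Its sum over permutations is $(n-q)!$ times its sum over all tuples of distinct indices. By inclusion–exclusion, this is a universal polynomial in sums of the form (11). The asserted identity follows.

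Both polynomials are even, so
$$
\sum_i\frac1{1-s_i^2}=\sum_i\frac1{1-s_i}=\frac{T'(1)}{T(1)},
$$
and the analogous formula holds for $\tilde s$ and $T-R$. At $t=1$ we have $T'/T\ge n$, $R'<0$ and $0<T-R\le T_n(2)\le4^n$. Evaluating there,
$$
\frac{T'-R'}{T-R}-\frac{T'}T=\frac R{T-R}\Big(\frac{T'}T-\frac{R'}R\Big)\ge\frac n2\Big(\frac3{256}\Big)^l\ge\frac n2\,2^{-7l}.
$$
Now (4) gives $\tilde\sigma-\sigma\ge2^{-7l}/5$. ∎

**Theorem 3.** *Let $k\ge0$ and $0<\beta\le1$. Let $h\le c\sqrt\beta/(k+1)$, with $1/h$ a multiple of $3$. In each case below there are aggregates as in Section 5.1, and a finite family of coefficients $\kappa_s$ with values in $[\frac12,\frac32]$, such that every rule of fine degree at most $k$ obeys the stated lower bound for some member of the family.*

*(a) If $1/\theta\ge2$ is an integer and $\beta^{1/4}\le\theta/80$, then all members satisfy $a_0\le C\theta$, and*
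$$
\operatorname{cond}(WG)\ge c\,2^{-14k}\,\theta/\sqrt\beta .
$$

*(b) For observation on $\omega$,*
$$
\operatorname{cond}(WG_\omega)\ge c\,2^{-14k}/\beta .
$$

*Proof.* Take $n,s,\tilde s$ from Lemma 5, and put $\eta=|\sigma-\tilde\sigma|$. Choose a multiple $w$ of $5nh$ and the other parameters as follows:

- In case (a), take $\varepsilon=\beta^{1/4}$, $w\in[\varepsilon,2\varepsilon]$, $p=w/\theta$ and $\Lambda=\eta^2\theta/\sqrt\beta$.
- In case (b), take $\varepsilon=w\in[\frac1{160},\frac1{80}]$, $p=2w$ and $\Lambda=\eta^2/\beta$.

The family consists of all $\kappa_{\pi s}$ and $\kappa_{\pi\tilde s}$. By Lemma 2, its members share the fixed data of Section 3.3 and satisfy $a_0\le C\theta$.

It suffices to find a member whose condition number is at least $c\Lambda$, so we may assume $\Lambda\ge1$. Then $\eta\varepsilon\ge\sqrt\beta/160$ and $w\le2\varepsilon$ in both cases. Hence (5) holds with $r=1$.

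For a member $\kappa_t$, let $M_t$ be its Hessian, which is $G$ in case (a) and $G_\omega$ in case (b). Let $W^{(t)}$ be the preconditioner assigned by the rule. Let $g_t$ be the function of Lemma 3, with $r=\alpha=1$ and with this member as the second model.

Permutations do not change $\sigma$. Therefore $\|g_{\pi s}-g_s\|\le Cnh\le C\sqrt\beta$. Since $M_t^{-1}\le\beta^{-1}I$, Lemma 4 gives, for every $\pi$,
$$
(M_{\pi s}^{-1}g_s,g_s)\le C,\qquad(M_{\pi s}^{-1}g_{\tilde s},g_{\tilde s})\ge c\Lambda.\tag{12}
$$
The same holds with $s$ and $\tilde s$ exchanged.

Let $\chi$ be the largest value of $\operatorname{cond}(W^{(t)}M_t)$ in the family. For each member there is a number $\lambda>0$ with $\lambda M_t^{-1}\le W^{(t)}\le\chi\lambda M_t^{-1}$. So (12) implies
$$
(W^{(\pi s)}g_{\tilde s},g_{\tilde s})\ge\frac{c\Lambda}\chi\,(W^{(\pi s)}g_s,g_s),\tag{13}
$$
and likewise with $s$ and $\tilde s$ exchanged.

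For the coefficient $\kappa_t$, the entries of $\mathbf A$ are affine in $t$. Each diagonal entry of $\mathbf D^{-1}$ is $3/8$ or $\frac34(2\pm t_i)^{-1}$. Lemma 5 therefore applies to every matrix entry of $W^{(t)}$, and gives
$$
\sum_\pi W^{(\pi s)}=\sum_\pi W^{(\pi\tilde s)}=:\overline W .
$$
Summing (13) and its counterpart over $\pi$, we obtain
$$
(\overline Wg_{\tilde s},g_{\tilde s})\ge\frac{c\Lambda}\chi(\overline Wg_s,g_s)\ge\Big(\frac{c\Lambda}\chi\Big)^2(\overline Wg_{\tilde s},g_{\tilde s}).
$$
Since $\overline W$ is positive definite and $g_{\tilde s}\ne0$, it follows that $\chi\ge c\Lambda$. ∎

On the families of part (a), Theorem 1(b) applies with $\bar a=C\theta$ and $m=\lfloor k/10\rfloor$. The best worst-case condition number at fine degree $k$ therefore lies between
$$
c\Big(1+2^{-14k}\frac\theta{\sqrt\beta}\Big)\qquad\text{and}\qquad C\Big(1+\rho^{\lfloor k/10\rfloor}\frac\theta{\sqrt\beta}\Big).
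$$
In particular, $W_0$ is optimal up to a constant factor among rules that use only the coarse levels. A bound independent of $\beta$ requires fine degree of order $\log(1/\beta)$, and $W_m$ achieves it at that order.

## 6 Conclusions

A coarse space can give uniform two-grid convergence for the state equation while leaving the order of the condition number of the Hessian unchanged. With partial observation it can square that order. With full observation and under Assumption 1, shifting the coarse operator gains a square root, and a bounded number of fine-level steps of the kind described in Section 3.3 cannot improve that order in the worst case.

These results are asymptotic and concern eigenvalues; we have not proved lower bounds on conjugate gradient iteration counts. The aggregates were arranged on purpose, so the examples do not contradict the BoomerAMG experiments of [1]. Sharpness in the approximation error is established only for bounds on $a_0$ of order $\beta^{1/4}$ or larger.

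Theorem 3 does not cover methods that rebuild the prolongator or that use block or lexicographic Gauss–Seidel smoothers. Nor does it restrict solvers for the full optimality system that avoid squaring the state operator, such as those of [15].

## References

1. A. T. Barker, A. Drăgănescu. Algebraic multigrid preconditioning of the Hessian in PDE-constrained optimization. arXiv:2001.11533.
2. A. Drăgănescu, T. F. Dupont. Optimal order multilevel preconditioners for regularized ill-posed problems. *Math. Comp.* 77 (2008).
3. A. Rieder. A wavelet multilevel method for ill-posed problems stabilized by Tikhonov regularization. *Numer. Math.* 75 (1997).
4. M. Hanke, C. R. Vogel. Two-level preconditioners for regularized inverse problems I: Theory. *Numer. Math.* 83 (1999).
5. J. Xu, L. Zikatanov. Algebraic multigrid methods. *Acta Numer.* 26 (2017).
6. X. Hu, P. S. Vassilevski. Modifying AMG coarse spaces with weak approximation property to exhibit approximation in energy norm. arXiv:1906.08186.
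7. D. Braess, P. Peisker. On the numerical solution of the biharmonic equation and the role of squaring matrices for preconditioning. *IMA J. Numer. Anal.* 6 (1986).
8. A. Wathen. Some comments on preconditioning for normal equations and least squares. *SIAM Rev.* 64 (2022).
9. C. Ye. An order-one lower bound on the error of scalable generalized multiscale finite element space constructions. arXiv:2607.13888.
10. J. W. Pearson, A. J. Wathen. A new approximation of the Schur complement in preconditioners for PDE-constrained optimization. *Numer. Linear Algebra Appl.* 19 (2012).
11. I. Babuška, G. Caloz, J. E. Osborn. Special finite element methods for a class of second order elliptic problems with rough coefficients. *SIAM J. Numer. Anal.* 31 (1994).
12. M. Minsky, S. Papert. *Perceptrons.* MIT Press, 1969.
13. M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
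14. P. Vaněk, J. Mandel, M. Brezina. Algebraic multigrid by smoothed aggregation for second and fourth order elliptic problems. *Computing* 56 (1996).
15. W. Zulehner. Nonstandard norms and robust estimates for saddle point problems. *SIAM J. Matrix Anal. Appl.* 32 (2011).
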